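# Impossibility Theorems for Collapsing Electoral Control Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Two electoral control types collapse under an election system if they have the same yes-instances. Carleton et al. found that constructive control by partition of candidates (PC) and by run-off partition of candidates (RPC) collapse under approval voting. They asked for necessary and sufficient axioms for collapses.

We show that, for ranked votes, this collapse is subject to an Arrow-type impossibility. Under a neutral, resolute, Paretian system, PC and RPC collapse exactly if the system is a dictatorship. Our main result is a robust version. If a system is neutral, resolute, and monotone, and PC and RPC agree on nearly all uniformly random elections with at most $m+1$ candidates, then the system is close to a dictatorship on $m$ candidates. The bounds do not depend on the number of voters.

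We also determine which of the 276 pairs of standard partition types agree with probability tending to one, for every fixed $m\ge4$, as the number of uniformly random votes grows. This classification covers every anonymous, neutral system that always elects someone, rarely ties, and satisfies an anonymous form of the Pareto principle. Examples are all nontrivial scoring rules, instant runoff, Bucklin, maximin, and Kemeny. Only two tables occur, with 56 and 68 such pairs. Each of the other 208 pairs disagrees on a constant fraction of large four-candidate elections.

## 1 Introduction

Electoral control models a chair who tries to change the outcome of an election by changing its structure (Bartholdi, Tovey, & Trick, 1992). There are 44 standard control types, and some of them turn out to be the same problem. Hemaspaandra, Hemaspaandra, and Menton (2020) found seven pairs that collapse under every election system. Carleton et al. (2024) showed that no other pair does so, and they determined all collapses under plurality, veto, and approval voting.

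Their tables contain only four collapses between constructive types. All four hold under approval voting, and each equates a version of PC with the corresponding version of RPC. Could a sensible system with ranked votes do the same?

A small story shows how little this asks. A tournament director can split the field into two heats whose winners meet in a final. She can also hold one heat and give everyone else a bye. A colleague tells her that the choice is immaterial. He concedes that the draw matters, and that a clever draw can crown almost anyone. He claims only that whoever can be crowned under one format can also be crowned under the other, perhaps by a different draw. He would even settle for being right nearly all the time.

Classical impossibility theorems do not refute him, since they concern systems under which the draw has no effect. We show that, under standard axioms, he is nevertheless wrong unless one voter essentially decides everything.

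1. **Exact collapses.** For neutral, resolute, Paretian systems, PC and RPC collapse exactly under dictatorships (Theorem 3.2). The same holds for any two levels of the hierarchy obtained by allowing more subelections (Theorem 3.3). Without neutrality, the collapse still fails for all anonymous, resolute, Paretian systems with at least two voters (Theorem 3.4).

2. **Approximate collapses.** For neutral, resolute, monotone systems and uniformly random votes, an approximate collapse of PC and RPC forces an approximate dictatorship, uniformly in the number of voters (Theorem 3.6).

3. **Large elections.** For the anonymous systems described in the abstract, and uniformly random votes, the 24 partition types fall asymptotically into five classes. The only thing that depends on the system is whether two particular classes merge (Theorem 3.10).

Why does this matter? Carleton et al. asked for collapse tables for further systems, and for axiomatic characterizations of collapses. Chavrimootoo et al. (2026) gave a characterization for ten nonpartition pairs and left the partition types open. Our first result is such a characterization, within a standard class of systems, for the pair behind all four constructive collapses above.

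The other two results address a limitation of exact separations. One exceptional election is enough to separate two types, even if they agree everywhere else. We identify the separations that persist on a constant fraction of elections.

## 2 Preliminaries

An election $(C,V)$ has a finite set $C$ of candidates, drawn from an infinite supply of names, and a list $V$ of linear orders over $C$. An election system $\mathcal E$ maps each election to a set of winners. An election on a subset of $C$ uses the votes restricted to that subset. We write $K+x$ for $K\cup\{x\}$ and $K-x$ for $K\setminus\{x\}$.

A system is:

- *strongly voiced* if every election with a candidate has a winner, and *resolute* if it has exactly one;
- *neutral* if renaming candidates renames the winners accordingly;
- *anonymous* if the order of the list $V$ is irrelevant;
- *Paretian* if $y$ never wins when all voters prefer some other candidate to $y$;
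- *monotone* if a winner who is moved up in one vote remains a winner;
- a *dictatorship* if some fixed voter's first choice is always the unique winner.

It has *Property $\alpha$* if a winner of $C$ wins every subset of $C$ containing that candidate. In Sections 3.1 and 3.2 the number $n$ of voters is fixed for each system, and anonymity is assumed only where stated.

There are three partition actions. Parts may be empty, and the final always uses all votes.

- **PC:** split $C$ into $C_1,C_2$. The survivors of $(C_1,V)$ meet all of $C_2$ in the final.
- **RPC:** split $C$ into $C_1,C_2$. The survivors of $(C_1,V)$ meet those of $(C_2,V)$.
- **PV:** split $V$ into $V_1,V_2$. The survivors of $(C,V_1)$ meet those of $(C,V_2)$.

Under TP, all winners of a subelection survive. Under TE, only a unique winner does. Constructive control (CC) asks whether some partition makes a focus candidate $p$ a winner (NUW) or the unique winner (UW) of the final. Destructive control (DC) asks whether some partition prevents this. These choices give 24 types, such as CC-RPC-TP-NUW.

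For resolute systems the choices TE/TP and UW/NUW are irrelevant. We then write $\mathrm{PC}(C)$ and $\mathrm{RPC}(C)$ for the sets of candidates who can be made to win, suppressing $V$. We say that $a$ *beats* $b$ if $a$ is the unique winner of $\{a,b\}$. A set of candidates is an *upset of degree $j\ge1$* if its unique winner is beaten by exactly $j$ of its members. Every upset has at least three members.

A *random election* has independent, uniformly distributed votes. Boolean functions are evaluated on uniform inputs. The *influence* of a coordinate on $f:\{0,1\}^n\to\{0,1\}$ is the probability that flipping it changes $f$. The function is *odd* if flipping all coordinates always changes $f$.

We use the following published theorems.

**Arrow (1963).** Suppose that each pair among three candidates has one winner, determined by how the voters rank that pair, and that unanimous preferences are respected. If no profile produces a cycle, then one voter decides all three pairs.

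**Kalai (2002).** There is an absolute constant $K$ such that the following holds. If an odd $f$, used on all three pairs of a random three-candidate election, produces a cycle with probability at most $\eta$, then for some $i$ it differs from $z_i$, or from $1-z_i$, with probability at most $K\eta$.

**Mossel, O'Donnell, and Oleszkiewicz (2010), "It Ain't Over Till It's Over."** For all $\rho\in(0,1)$ and $\eta>0$ there are $\theta,\tau>0$ with the following property. Let a Boolean function $g$ have mean $1/2$ and all influences at most $\tau$. Reveal each input bit independently with probability $\rho$. Then, with probability at least $1-\eta$, the conditional mean of $g$ is at least $\theta$.

**Harris (1960).** Increasing events $A,B$ in independent bits satisfy $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$.

## 3 Results

All three subsections use one idea. Take an upset, and add a slightly stronger copy of its winner. PC can dispose of the copy and then replay the upset as its final. RPC has no such option, and needs another upset to compensate.

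### 3.1 Exact Collapses

**Lemma 3.1.** Let $\mathcal E$ be resolute. Consider an election on $T+x$, where $|T|=k\ge3$, $p\in T$, and $x\notin T$. Put $T'=T-p+x$, and let $\emptyset\ne D\subseteq T-p$. Suppose that:

1. $p$ wins $T$ and $x$ wins $T'$;
2. the members of $T-p$ that beat $p$ are exactly those of $D$, and the same is true for $x$;
3. $x$ beats $p$, and $p$ does not win $T+x$.

Then $p\in\mathrm{PC}(T+x)$. If also $p\in\mathrm{RPC}(T+x)$, then $T+x$ contains an upset of size less than $k$, or one of size $k$ and degree $|D|+1$.

**Proof.** Take $t\in D$. The first round $\{x,t\}$ eliminates $x$, and $p$ wins the resulting final $T$. So $p\in\mathrm{PC}(T+x)$.

Suppose that the run-off partition $(A,B)$, with $p\in A$, elects $p$. Then $p$ wins $A$, so $B\neq\emptyset$ by condition 3. Let $b$ win $B$. Since $p$ beats $b$, we have $b\ne x$ and $b\notin D$. Hence $x$ beats $b$ too.

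If $x\in B$, then $B$ is an upset contained in $T'$. It is not all of $T'$, which $x$ wins, so $|B|<k$.

If $x\in A$, then $A$ is an upset of size at most $k$. If its size is $k$, then $B=\{b\}$, and the members of $A$ that beat $p$ are exactly those of $D+x$. ∎

**Theorem 3.2.** For a neutral, resolute, Paretian system, the following are equivalent.

1. $\mathrm{PC}(C)=\mathrm{RPC}(C)$ in every election.
2. $\mathrm{PC}(C)\subseteq\mathrm{RPC}(C)$ in every election.
3. The system has Property $\alpha$.
4. The system is a dictatorship.

**Proof.** Clearly 4 implies 1 and 3, and 1 implies 2.

If there are no upsets, then no three candidates form a cycle. By Arrow's theorem and neutrality, one voter decides all pairs. Every winner beats all its opponents, so 4 holds. It remains to show that each of 2 and 3 excludes upsets. For 3 this is immediate.

Assume 2, and suppose that upsets exist. Among all elections, choose an upset $T$ of minimum size and, subject to that, of maximum degree. Let $p$ be its winner and $D$ the set of members that beat $p$. Insert a new candidate $x$ directly above $p$ in every vote. Conditions 1 and 2 of Lemma 3.1 hold by neutrality, and condition 3 holds by the Pareto property. The lemma now contradicts the choice of $T$. ∎

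The same boundary appears for infinitely many other pairs. Suppose that the chair may, at most $d$ times, choose a set of remaining candidates and eliminate all but its winner. A final among all remaining candidates follows. Let $L_d(C)$ be the set of attainable winners, so that $L_1=\mathrm{PC}$.

**Theorem 3.3.** For a neutral, resolute, Paretian system and $0\le d<d'$, the equality $L_d=L_{d'}$ holds in every election if and only if the system is a dictatorship.

**Proof.** Dictatorships clearly give equality. Conversely, the sets $L_d$ increase with $d$, so $L_d=L_{d'}$ gives $L_d=L_{d+1}$. Applying this to the election left after the chair's first step gives $L_{d+1}=L_{d+2}$, and so on. It therefore suffices to show that a nondictatorial system can require arbitrarily many steps.

By the previous proof, such a system has an upset $T$, whose winner $p$ is beaten by some $t\in T$. Take a candidate $c_0$ and disjoint copies $T_1,\dots,T_N$ of $T$. Let $c_i$ and $t_i$ be the copies of $p$ and $t$ in $T_i$. Give $c_0$ level $0$ and the members of $T_i$ level $i$.

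We define each vote by distinct utilities. Candidate $c_i$ has utility $-i$. The members of $T_i$ whose originals this voter ranks above $p$ get utilities in $(-i+1,-i+2)$. The other members of $T_i-c_i$ get utilities in $(-i-1,-i)$. Within $T_i$ we preserve the original order.

By neutrality, $t_i$ beats $c_{i-1}$ and $c_i$ wins $T_i$. Holding these elections in turn elects $c_N$. However, every voter prefers each level-$i$ candidate to each candidate of level at least $i+3$. So one election raises the smallest remaining level by at most two, and electing $c_N$ takes at least $N/2$ elections. ∎

The next theorem needs no neutrality, and its first case allows ties.

**Theorem 3.4.** Let $\mathcal E$ be strongly voiced and Paretian. Suppose that either

1. there are three voters, and each two-candidate election is won uniquely by the majority's choice; or
2. there are $n\ge2$ voters, and $\mathcal E$ is anonymous and resolute.

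Then some four-candidate input is a yes-instance of CC-PC-TP-NUW and a no-instance of CC-RPC-TP-NUW.

**Proof.** We first find disjoint sets $X_1,X_2,X_3$ of four names each, and votes ranking the indices $1,2,3$, with the following property. Whenever one name from each $X_i$ is substituted for $i$, the three candidates form the same directed cycle.

In case 1, take any twelve names and the Condorcet cycle. In case 2, order countably many names. Color each pair $a<b$ by the Boolean function that decides its two-candidate elections. Ramsey's theorem gives twelve names whose pairs all have the same color. Split them into consecutive blocks $X_1,X_2,X_3$. Anonymity excludes a dictator, so Arrow's theorem gives a cyclic profile on one choice of representatives. By the coloring, it is cyclic for every choice.

Label each of the 64 triples with an index $i$ such that its member of $X_i$ is a winner. Some label occurs at least 22 times, and there are only 16 choices for the other two members. Hence there are triples $\{p,b,c\}$ and $\{x,b,c\}$ in which $p$ and $x$, respectively, are winners. Name $b$ and $c$ so that $p$ and $x$ beat $b$ and are beaten by $c$. Insert $x$ directly above $p$ in every vote on $\{p,b,c\}$.

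Under PC, the first round $\{x,c\}$ makes $p$ a winner. Under RPC, $p$ cannot win any election containing $x$. So $x$ must be in the other part and must lose there. Since $x$ is a winner of $\{x\}$, $\{x,b\}$, and $\{x,b,c\}$, that part is $\{x,c\}$. The final is then $\{p,c\}$, which $p$ loses. ∎

None of the three hypotheses of Theorem 3.2 can be dropped.

*Resoluteness.* Elect all candidates who are not Pareto-dominated. Under TP-NUW, both actions can make exactly those candidates win.

*The Pareto property.* Elect voter 1's second-to-last candidate whenever there are at least two. Let that voter rank $c_1>\dots>c_m$. For $j<m$, PC elects $c_j$ with first round $\{c_{j+1},\dots,c_m\}$. RPC elects $c_j$ with one part equal to $\{c_1,\dots,c_{j+1}\}$. Neither can elect $c_m$.

*Neutrality.* Let $n\ge2$ and fix a name $a$. Elect voter 1's favorite among the candidates other than $a$, unless $a$ is present and all voters prefer $a$ to that favorite, or $a$ is alone. In those cases elect $a$. If $a\notin C_2$, the two actions give the same result on $(C_1,C_2)$, and under RPC we may always assume $a\notin C_2$. If $a\in C_2$, then PC elects the winner of $C$, which RPC can also do.

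### 3.2 Approximate Collapses

The proof of Theorem 3.2 places $x$ directly above $p$ in every vote. In a random election this has exponentially small probability. The Pareto property is also of no help, since it almost never applies. The following lemma supplies a copy with constant probability, using monotonicity instead.

**Lemma 3.5.** For all $k\ge3$ and $\gamma>0$ there is $\beta>0$ such that the following holds for every $n$ and every neutral, resolute, monotone $n$-voter system. Let $|T|=k$, $p\in T$, and $x\notin T$. Let $G$ be a set of vote lists over $T$ of probability at least $\gamma$. Then, with probability at least $\beta$, a random election on $T+x$ has all of these properties:

1. its restriction to $T$ lies in $G$;
2. its restriction to $T-p+x$, with $x$ renamed $p$, lies in $G$;
3. $x$ beats $p$, and $p$ does not win $T+x$.

**Proof.** In each vote, the order of $T-p$ determines $k$ slots in which a further candidate can lie. Let $W$ record, for every vote, this order and the slots of $p$ and $x$. Call a vote *free* if the two slots coincide. Let $Z_i=1$ if voter $i$ prefers $x$ to $p$, and $Z_i=0$ otherwise.

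Each vote is free with probability $2/(k+1)$, independently of the other votes and of $Z$. The data $W$ determine the bits of the nonfree votes. Given $W$, the bits of the free votes are independent and fair.

Let $f(Z)=1$ if $x$ beats $p$, and $f(Z)=0$ otherwise. This function is increasing and odd. Take $\theta,\tau$ from "It Ain't Over Till It's Over," with $\rho=(k-1)/(k+1)$ and $\eta=\gamma^2/8$.

*Step 1: removing influential voters.* Start with $J=\emptyset$. Let $f^1$ denote $f$ with the coordinates in $J$ fixed to 1. While some coordinate has influence greater than $\tau$ on $f^1$, add it to $J$. Each addition raises the mean of $f^1$ by more than $\tau/2$, starting from $1/2$. So the process stops with $|J|\le1/\tau$.

Let $f^0$ be $f$ with the coordinates in $J$ fixed to 0. Since $f$ is increasing, $f^0\le f^1$. Since $f$ is odd, $f^0$ and $f^1$ have the same influences, and their means sum to 1.

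Introduce an odd number of auxiliary bits. Let $g$ equal $f^1$ if their majority is 1, and $f^0$ otherwise. With enough auxiliary bits, all influences on $g$ are at most $\tau$. Also $g$ has mean $1/2$, and $g\le f^1$. Thus, if each bit is revealed with probability $\rho$, the conditional mean of $f^1$ is at least $\theta$ with probability at least $1-\eta$.

Let $F$ be the event that all votes in $J$ are free, and put $q(W)=\Pr[x\text{ beats }p\mid W]$. Conditioning on $F$ does not affect the votes outside $J$. Given $W$ in $F$, all bits in $J$ equal 1 with probability $2^{-|J|}$. Therefore
$$\Pr\bigl[q(W)<2^{-|J|}\theta \,\bigm|\, F\bigr]\le\eta. \tag{1}$$

*Step 2: obtaining two copies.* Let $H$ be the event that properties 1 and 2 hold. It is determined by $W$.

Given $F$, each vote in $J$ induces the same uniformly random order on $T$ and on the renamed $T-p+x$. Generate the votes outside $J$ by assigning independent uniform utilities to the candidates. Condition on the induced orders in $J$ and on the utilities of $T-p$ outside $J$. Properties 1 and 2 are then independent and have the same conditional probability. That probability has mean $\Pr[G]$. By Jensen's inequality,
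$$\Pr[H\mid F]\ge\gamma^2. \tag{2}$$

*Step 3: making $p$ lose.* Put $r(W)=\Pr[p\text{ does not win }T+x\mid W]$. Let $W^*$ result from exchanging the slots of $p$ and $x$ in every vote. By neutrality and resoluteness, $r(W)+r(W^*)\ge1$. The exchange preserves probabilities, and it preserves $F$ and $H$. Hence (2) gives
$$\mathbb E[\mathbf 1_H\, r(W)\mid F]\ge\gamma^2/2. \tag{3}$$

Fix $W$. Changing a free bit from 1 to 0 moves $p$ up one position. By monotonicity, the event that $p$ does not win $T+x$ is therefore increasing in the free bits. So is the event that $x$ beats $p$. By Harris's inequality, property 3 has conditional probability at least $q(W)r(W)$.

By (1) and (3), all three properties hold with probability at least
$$\Bigl(\frac2{k+1}\Bigr)^{|J|}2^{-|J|}\,\theta\Bigl(\frac{\gamma^2}2-\eta\Bigr)\ \ge\ (k+1)^{-1/\tau}\,\frac{\theta\gamma^2}{4}.$$
This bound depends only on $k$ and $\gamma$. ∎

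**Theorem 3.6.** For all $m\ge3$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $n$ and every neutral, resolute, monotone $n$-voter system. Suppose that, for each $k$ with $4\le k\le m+1$, a random $k$-candidate election satisfies
$$\Pr[\mathrm{PC}(C)\not\subseteq\mathrm{RPC}(C)]\le\delta.$$
Then there is a voter whose first choice wins a random $k$-candidate election with probability at least $1-\varepsilon$, for every $k\le m$.

**Proof.** Suppose not. Then there is a sequence of systems, with possibly different numbers of voters, along which the displayed probabilities tend to zero while the conclusion fails. Write $s(k)$ for the displayed probability. Let $u(k,j)$ be the probability that a random $k$-candidate election is an upset of degree $j$.

We claim that $u(k,j)\to0$ for all $k\le m$ and $j\ge1$. Use induction on increasing $k$ and, for fixed $k$, on decreasing $j$. The claim is trivial if $k\le2$ or $j\ge k$.

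If it fails at $(k,j)$, pass to a subsequence on which $u(k,j)$ is bounded away from zero. Fix $T$ of size $k$, a candidate $p\in T$, and $D\subseteq T-p$ of size $j$. Let $G$ be the event that $p$ wins $T$ and is beaten by exactly the members of $D$. By neutrality, $\Pr[G]=u(k,j)/(k\binom{k-1}{j})$, which is at least some fixed $\gamma>0$.

By Lemma 3.5, the hypotheses of Lemma 3.1 hold with probability at least a fixed $\beta>0$. Every restriction of a random election is a random election. So Lemma 3.1 and a union bound over subsets give
$$\beta\le s(k+1)+2^{k+1}\Bigl(u(k,j+1)+\sum_{k'<k}\ \sum_{j'\ge1}u(k',j')\Bigr).$$
The right side tends to zero. This contradiction proves the claim.

A three-candidate cycle is an upset, so the probability of a cycle tends to zero. By Kalai's theorem, the two-candidate rule agrees with some voter $i$, or with that voter's reverse, with probability tending to one. The second possibility is excluded, because an increasing Boolean function agrees with each input bit with probability at least $1/2$.

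Now fix $k\le m$. With probability tending to one, a random $k$-candidate election is not an upset and voter $i$ agrees with the outcome on every pair. Its winner is then voter $i$'s first choice. So the conclusion eventually holds, a contradiction. ∎

A converse follows from a union bound. If one voter's first choice wins with probability at least $1-\varepsilon$ at every size up to $m+1$, then PC and RPC agree at those sizes with probability at least $1-2^{m+1}\varepsilon$.

As an application, consider neutral, resolute, monotone systems that follow strict majorities on pairs and have $n\ge3$ voters. Copeland with ties broken by voter 1's ranking is one example. Each voter is in a strict minority on a given pair with probability at least $1/8$. Taking $m=3$ and $\varepsilon=1/10$, we find that all these systems separate PC from RPC on an absolute constant fraction of four-candidate elections.

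### 3.3 Large Elections

We now turn to all 24 partition types. Systems in this subsection are anonymous and accept any number of votes. They need not be resolute or monotone.

Let $N(r)$ count the votes equal to the ranking $r$. We call $N$ the *histogram*. Let $r^{xy}$ be $r$ with $x$ and $y$ exchanged. Say that $x$ *outcounts* $y$ if $N(r)>N(r^{xy})$ for every $r$ that ranks $x$ above $y$. Summing these inequalities shows that outcounting is preserved under restriction to any set containing $x$ and $y$.

Call a system *regular* if it is anonymous, neutral, and strongly voiced, and has the following two properties.

- **Dominance.** An outcounted candidate is never the unique winner.
- **Rare ties.** For every $C$ and every full-support distribution on its rankings, the probability that $n$ independent votes produce more than one winner tends to zero as $n\to\infty$.

Dominance is an anonymous form of the Pareto principle. On two candidates, outcounting means having a strict majority.

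**Proposition 3.7.** The following systems are regular:

- every scoring rule whose vector is nonincreasing and nonconstant for each $m\ge2$;
- every system that repeatedly eliminates the lowest scorers under such a rule until all remaining candidates tie, including instant runoff, Coombs, and Baldwin;
- Bucklin (comparing counts at the first level where someone has a majority), Black, maximin, and Kemeny.

**Proof.** All are anonymous, neutral, and strongly voiced. Suppose that $x$ outcounts $y$. In every restriction containing both, $x$ has a strictly higher score under every nonconstant, nonincreasing vector. Also $x$ has a positive majority margin over $y$, and a larger margin than $y$ over every third candidate.

Dominance follows directly for the scoring and elimination rules, Bucklin, Black, and maximin. For Kemeny, exchanging $x$ and $y$ improves any ranking that starts with $y$.

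For each system, a tie forces the histogram to satisfy one of finitely many nontrivial linear equations whose coefficients sum to zero. Under a full-support distribution, each has probability tending to zero by the central limit theorem. ∎

Fix $C$, with $|C|=m$, and a focus candidate $p$. We say that an event holds *with high probability* if its probability in a random election tends to one as $n\to\infty$. Two types *almost collapse* if, for every $m\ge4$, they give the same answer with high probability.

An election is *tie-free* if every nonempty subset of $C$ has a unique winner. Under a regular system this holds with high probability.

We use the following standard consequence of Stirling's formula.

> $(*)$ Every histogram has probability $O(n^{-(m!-1)/2})$. Every histogram whose entries are within $R\sqrt n$ of $n/m!$ has probability $\Omega(n^{-(m!-1)/2})$. The constants depend only on $m$ and $R$.

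**Lemma 3.8.** Let the system be regular and let $m\ge3$. Each of the following holds with high probability.

1. For all distinct $a,b\in C$, some partition of the votes has $a$ and $b$ as the unique winners of its two parts.
2. Some partition of the votes makes $p$ the only finalist under TE.

**Proof.** Write $r(c)$ for the position of $c$ in $r$, with 1 at the top.

For part 1, fix $a,b$ and define the full-support distributions
$$\pi_\pm(r)=\frac1{m!}\Bigl(1\pm\frac{r(b)-r(a)}m\Bigr).$$
Independently send each vote $r$ to $V_1$ with probability $m!\,\pi_+(r)/2$, and otherwise to $V_2$. Given which voters go where, the two parts are independent samples from $\pi_+$ and $\pi_-$. Their sizes tend to infinity in probability.

Whenever $r$ ranks $a$ above $y$, we have $\pi_+(r)>\pi_+(r^{ay})$. So with high probability $a$ outcounts everyone else in $V_1$. Dominance and rare ties make $a$ the unique winner there. The same argument applies to $b$ in $V_2$.

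For part 2, fix $R$. By Chebyshev's inequality, with probability at least $1-1/R^2$ all counts are within $R\sqrt n$ of $n/m!$. Assume this, and put $\ell=\lfloor2R\sqrt n\rfloor+1$. Let $V_2$ contain $\ell\cdot r(p)$ copies of each ranking $r$, which is possible for large $n$. Let $V_1$ contain the other votes.

The histogram of $V_2$ is invariant under all permutations fixing $p$. Since $m\ge3$, no candidate other than $p$ can be its unique winner. In $V_1$, candidate $p$ outcounts everyone else. It remains to exclude a tie in $V_1$.

The size $n_1=n-O(\sqrt n)$ of $V_1$ is deterministic, and its counts are within $O(\sqrt n)$ of $n_1/m!$. By rare ties and the lower bound in $(*)$, only $o(n^{(m!-1)/2})$ histograms in that range give a tie. Each corresponds to one histogram of $V$. By the upper bound in $(*)$, these have total probability $o(1)$.

The failure probability is thus at most $1/R^2+o(1)$, and $R$ was arbitrary. ∎

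The next lemma replaces Lemma 3.5. It uses counting in place of monotonicity.

**Lemma 3.9.** There is an absolute constant $c_1>0$ such that, for every regular system and all sufficiently large $n$, the following holds with probability at least $c_1$. A random election on $\{p,x,b,c\}$ is tie-free, and $p$ can be made to win under PC but not under RPC.

**Proof.** Let $G$ be the set of histograms on $\{p,b,c\}$ in which $p$ is the unique winner, a strict majority prefers $p$ to $b$, and a strict majority prefers $c$ to $p$. A majority cycle has positive limiting probability. By rare ties and neutrality, $\Pr[G]$ is at least an absolute constant for large $n$.

Suppose that the election is tie-free, that $x$ outcounts $p$, and that its restrictions to $\{p,b,c\}$ and $\{x,b,c\}$ both lie in $G$, with $x$ renamed in the second. Then PC elects $p$ with first round $\{x,c\}$. For RPC to elect $p$, the other part must contain $x$ and be won by $b$. This is impossible, since $x$ wins both $\{x,b\}$ and $\{x,b,c\}$.

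Ties have vanishing probability, so it suffices to show that the other conditions hold with constant probability. All implicit constants below are absolute.

*Finding pairs in $G$.* Describe a histogram on $\{p,b,c\}$ by the number $w$ of votes preferring $b$ to $c$, together with a vector $y\in\mathbb Z^4$. For each of the two orders of $b,c$, the vector $y$ records two numbers: the number $u$ of votes with $p$ first, and the number $v$ with $p$ first or second.

By Chebyshev's inequality and $(*)$, $G$ has $\Omega(n^{5/2})$ points in a box of side $\Theta(\sqrt n)$ around the mean. Hence, for $\Omega(\sqrt n)$ values of $w$, the corresponding vectors $y$ have density at least a constant $\alpha>0$ in a four-dimensional cube.

Fix such a $w$ and a constant integer $L>16/\alpha$. Cut the cube into $L^4$ cells of side $h=\Theta(\sqrt n)$. Rounding its side to a multiple of $L$ has a negligible effect for large $n$. At least $\alpha L^4/2$ cells have density at least $\alpha/2$.

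The cells lie on at most $4L^3$ diagonals in direction $(1,1,1,1)$. So some diagonal contains three of these dense cells. The outer two give $\Omega(n^4)$ pairs $(w,y),(w,y')\in G$ such that every coordinate of $y'-y$ exceeds $h$.

*Extending each pair.* Use $y$ for $p$ and $y'$ for $x$. Fix one order of $b,c$, with coordinates $(u,v)$ in $y$ and $(u',v')$ in $y'$. This order determines three slots, numbered from the top. Let $M_{ij}$ count its votes with $x$ in slot $i$ and $p$ in slot $j$, and put $\Delta_{ij}=M_{ij}-M_{ji}$.

The column sums of $M$ are prescribed by $(w,y)$. The row sums then match $(w,y')$ exactly if
$$\Delta_{12}+\Delta_{13}=u'-u,\qquad \Delta_{13}+\Delta_{23}=v'-v.$$

We make seven choices, each with $\Omega(\sqrt n)$ possible values:

- Choose $\Delta_{13}\in\{1,\dots,h\}$. This determines $\Delta_{12},\Delta_{23}>0$.
- Choose each of $M_{21},M_{31},M_{32}$ within $\sqrt n$ of $n/24$. The column sums now determine the diagonal entries, each equal to $n/12+O(\sqrt n)$.
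- For each diagonal entry, choose how many of its votes rank $x$ above $p$. Make this number exceed half the entry by a positive amount of at most $\sqrt n$.

Do this for both orders of $b,c$. In each resulting histogram, $x$ outcounts $p$ and all 24 counts are $n/24+O(\sqrt n)$. The total number of these histograms is
$$\Omega(n^{1/2}\cdot n^4\cdot n^{7})=\Omega(n^{23/2}).$$
By $(*)$, each has probability $\Omega(n^{-23/2})$. ∎

Divide the 24 types into the following classes.

| Class | Types | Size |
|---|---|---|
| I | all CC-PC types | 4 |
| II | all CC-RPC types | 4 |
| III | all DC-PC and DC-RPC types | 8 |
| IV | all DC-PV types and both CC-PV-TE types | 6 |
| V | both CC-PV-TP types | 2 |

**Theorem 3.10.** There is an absolute constant $c_0>0$ such that the following holds for every regular system.

1. Any two types in the same class almost collapse.
2. Two types in different classes, unless those classes are IV and V, disagree on a random four-candidate election with probability at least $c_0$ for all sufficiently large $n$.

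Consequently, exactly 56 or exactly 68 of the 276 pairs almost collapse, depending on whether classes IV and V merge.

**Proof.** Every final uses all votes. So in a tie-free election the choice between UW and NUW is irrelevant. For candidate partitions, so is the choice between TE and TP. This proves part 1 for classes I, II, and V. For class III, use in addition the universal collapse of DC-PC-TP-NUW and DC-RPC-TP-NUW (Hemaspaandra et al., 2020).

Every type in class IV has answer yes with high probability. For the destructive types, apply Lemma 3.8(1) to two candidates other than $p$. For the constructive types, apply Lemma 3.8(2).

Lemma 3.9 separates I from II. For the other separations, order the candidates as $a_1,a_2,a_3,a_4$. Let $Q$ be the event that each outcounts all later ones.

This event corresponds to an open cone of centered histograms. The cone is nonempty: let the count of a ranking decrease with its number of inversions. By the central limit theorem, $\Pr[Q]$ tends to a positive absolute constant.

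Assume $Q$, tie-freeness, and the conclusions of Lemma 3.8. Each subset is won by its earliest member.

- With focus candidate $a_1$, class III has answer no, and all other classes have answer yes.
- With focus candidate $a_2$, classes I and II have answer no, and classes IV and V have answer yes.

For class V, these answers follow by arranging the finals $\{a_1,a_2\}$ and $\{a_2,a_3\}$, respectively. By neutrality, the name of the focus candidate is immaterial. This proves part 2.

The five classes contain $6+6+28+15+1=56$ pairs. Almost collapsing is an equivalence relation, so the twelve pairs between IV and V either all almost collapse or none does. ∎

**Corollary 3.11.** Both tables occur. Every scoring rule in Proposition 3.7 has 56 almost collapsing pairs, and maximin has 68.

**Proof.** For a scoring rule, assume $Q$ and take focus candidate $a_4$. A candidate who wins both parts of a vote partition wins the whole election. So under TP some other candidate always reaches the final, and $a_4$ loses there. Thus class V has answer no with constant probability.

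For maximin and $m\ge4$, arrange the candidates other than $p$ in a cycle $c_1,\dots,c_{m-1}$. Let $\phi(r)$ be the number of indices $i$ with $c_i$ directly above $c_{i+1}$ in $r$, minus the number with $c_{i+1}$ directly above $c_i$. Indices are cyclic.

Split the votes as in Lemma 3.8(1), using $\pi_\pm(r)=(1\pm\phi(r)/m)/m!$. Exchanging two adjacent candidates changes only their own comparison. So the expected margins involving $p$ are zero in both parts. The other candidates form a cycle of positive expected margins in one part, and the reverse cycle in the other.

With high probability, in each part every opponent of $p$ suffers a defeat by a margin $\Theta(n)$, while all margins involving $p$ are $o(n)$. Then $p$ uniquely wins both parts. So class V has answer yes with high probability, as does class IV. ∎

## 4 Related Work

Bartholdi et al. (1992) introduced control. Hemaspaandra, Hemaspaandra, and Rothe (2007) introduced destructive control and the two tie-handling rules.

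Our starting point is Carleton et al. (2024). They prove that, for strongly voiced systems, Property $\alpha$ implies the collapse of CC-PC-TP-UW and CC-RPC-TP-UW. Theorem 3.2 gives the converse for neutral, resolute, Paretian systems.

The closest later work is by Chavrimootoo et al. (2026). They characterize ten nonpartition collapses by weak resoluteness and work out the tables of seven more systems. They also prove that a constructive and a destructive type never collapse. Class IV shows that such types nevertheless almost collapse under every regular system. Both papers concern exact equality only.

Plott's (1973) path independence requires that dividing an election into stages never changes its outcome. Dutta, Jackson, and Le Breton (2001) derive dictatorship from a related requirement about the withdrawal of candidates. The hypothesis of Theorem 3.2 is weaker than path independence, since it lets the partition affect the outcome. We pay for this by assuming neutrality.

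Adding copies of candidates is a familiar device (Tideman, 1987), and agendas that elect a Pareto-dominated alternative are classical. The chain in Theorem 3.3 is in the spirit of McKelvey's (1976) agenda trajectories.

Quantitative forms of Arrow's theorem are due to Kalai (2002), Mossel (2012), and Keller (2012). They assume that cycles are rare. The work in Theorem 3.6 lies in deriving that assumption from agreement between two control problems, after which we apply Kalai's theorem. Treating influential voters separately from the rest is standard in this literature, notably in Mossel's proof.

Xia (2022) studies the likelihood of coalitional influence in large elections. De Santis, Di Crescenzo, and Mustaro (2026) study two-round candidate partitions chosen without seeing the random votes. The maximin argument in Corollary 3.11 uses a form of the reversal bias studied by Saari and Barney (2003).

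## 5 Comments on Checking

No result relies on computer search. Besides standard probability estimates and Ramsey's theorem, the proofs use only the four theorems stated in Section 2 and the universal collapse cited in the proof of Theorem 3.10.

## 6 Conclusions and Open Problems

The following table summarizes the main results. All concern ranked votes.

| Systems | Question | Answer |
|---|---|---|
| Neutral, resolute, Paretian | When do constructive PC and RPC collapse? | Exactly under dictatorships |
| Anonymous, resolute, Paretian, $n\ge2$ | When do they collapse? | Never |
| Neutral, resolute, monotone | When do they nearly agree on random elections? | Only near dictatorships |
| Regular | Which partition pairs almost collapse? | One of two tables, with 56 or 68 pairs |

Several questions remain. Our proof of Theorem 3.6 gives a poor dependence of $\delta$ on $\varepsilon$. Is the dependence polynomial for fixed $m$, as it is for Arrow's theorem? Is there a version without neutrality? The last example in Section 3.1 shows that the exact theorem would need exceptions in that setting.

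Theorem 3.10 proves its separations with four candidates. We do not know whether every regular system separates PC from RPC with constant probability at each larger fixed number of candidates. It would also be interesting to characterize the regular systems for which classes IV and V merge, and to extend the classification to nonuniform vote distributions.
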